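# Three squares prove the exponential convergence of the proportional-integral-derivative accelerated optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback control provides a way to design continuous-time optimizers, such as the proportional-integral-derivative accelerated optimizer (PIDAO) of Chen et al. Its main guarantee is that, for a smooth strongly convex objective and positive hyperparameters obeying two inequalities, the error and the integrated gradient both decay exponentially. Here we prove this theorem in full by differentiating a sum of three squares once. The argument needs no auxiliary lemma, matrix inequality or adjustable parameter, and it uses strong convexity only between the current point and the minimizer. A second short calculation determines all admissible positive hyperparameters. With friction $a$ and gains $k_p,k_i,k_d$, the flow converges exponentially for every twice continuously differentiable $\mu$-strongly convex objective if and only if $k_i<k_p(a+\mu k_d)$.

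## Introduction

Many gradient-based algorithms are understood through the differential equations that they discretize. The heavy-ball method [1] and Nesterov's method [2] describe a particle moving with friction in a loss landscape, and a term containing the time derivative of the gradient damps its oscillations [3,4]. Chen et al. [5] treated the force on the particle as a control input and chose it by the proportional-integral-derivative (PID) law. The resulting optimizer, PIDAO, is

$$\ddot X+a\dot X+k_p\nabla f(X)+k_i\int_{t_0}^t\nabla f(X(s))\,\mathrm ds+k_d\frac{\mathrm d}{\mathrm dt}\nabla f(X)=0. \tag{1}$$

Their main result (Theorem 1 of [5]) concerns smooth strongly convex $f$ with minimizer $X^\star$. For hyperparameters in an explicit set $\mathcal S_{\rm PID-SC}$, it provides $\eta>0$ such that

$$\|X(t)-X^\star\|+\Big\|\int_{t_0}^t\nabla f(X(s))\,\mathrm ds\Big\|=O(e^{-\eta t}). \tag{2}$$

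The integral term makes the dynamics third order, and the mechanical energy need not decrease. The proof in [5] constructs a Lyapunov function, and its authors note that the resulting set is conservative. More recently, Chen, Liu and Xu [6] gave a short backstepping analysis of (1) for smooth convex objectives. It yields $\nabla f(X(t))\to0$ without a rate, under a condition that excludes part of $\mathcal S_{\rm PID-SC}$.

Related questions have been studied for PID control of uncertain nonlinear plants. Zhao and Guo [7] represent the nonlinearity by state-dependent mean-value matrices and verify a block-matrix Lyapunov inequality, and Zhao [8] determines the gains that such quadratic functions can certify. Zhao, Zhu and Guo [9] show that the Routh–Hurwitz condition of one linear plant is exact for global regulation of certain nonlinear classes. These works raise two questions about PIDAO: how little is needed to prove (2), and for which hyperparameters is it true?

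In this paper, we answer the first question by choosing coordinates in which the gradient enters only one equation. A weighted sum of the squares of these coordinates is a strict Lyapunov function on all of $\mathcal S_{\rm PID-SC}$. We then answer the second for positive hyperparameters, by bringing the objective value into the Lyapunov function. The proof of the main theorem, in Supplementary Information (SI) Section A below, is independent of this extension.

## Results

Throughout, $f\in C^2(\mathbb R^n)$ has a minimizer $X^\star$ with value $f^\star$, and $a,k_p,k_i,k_d,\mu$ are strictly positive. The initial position and velocity are arbitrary. As in [5], $\mathcal S^2_{\mu,L}(\mathbb R^n)$ denotes the objectives for which $\nabla f$ is $L$-Lipschitz and $f-\frac\mu2\|\cdot-X^\star\|^2$ is convex, where $L\ge\mu$.

### Problem setup: first-order form of PIDAO

Write

$$x=X-X^\star,\quad g=\nabla f(X),\quad Y=\dot X+k_dg,\quad Z=\int_{t_0}^t g\,\mathrm ds,\quad b=k_p-ak_d .$$

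Then (1) is equivalent to the system used in [5],

$$\dot x=Y-k_dg,\qquad \dot Y=-aY-bg-k_iZ,\qquad \dot Z=g,\qquad Z(t_0)=0. \tag{3}$$

Removing the Hessian by such a substitution goes back to [3]. The vector field in (3) is locally Lipschitz, so solutions are unique and exist for all $t\ge t_0$ provided they stay bounded.

We use two standard consequences of $\mu$-strong convexity, one for each convergence theorem. For all $X\in\mathbb R^n$,

$$\langle\nabla f(X),X-X^\star\rangle\ge\mu\|X-X^\star\|^2, \tag{4}$$

$$\mu^2\|X-X^\star\|^2\le2\mu\,(f(X)-f^\star)\le\|\nabla f(X)\|^2. \tag{5}$$

Inequality (4) is strong monotonicity of the gradient between $X$ and $X^\star$. The two parts of (5) are quadratic growth and the Polyak–Łojasiewicz inequality.

### Global convergence from three squares

The gradient occurs in all three equations of (3), but it cancels from two combinations:

$$\frac{\mathrm d}{\mathrm dt}(Y+bZ)=-(aY+k_iZ),\qquad \frac{\mathrm d}{\mathrm dt}(x+k_dZ)=Y. \tag{6}$$

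We therefore take

$$V=\|Y+bZ\|^2+m\|x+k_dZ\|^2+m\|x\|^2,\qquad m=\frac{k_i+ab}{k_d}. \tag{7}$$

Only the last square brings the gradient into $\dot V$, and it does so through $\langle g,x\rangle$, which (4) controls. The weight $m$ cancels the product $\langle Y,Z\rangle$. What remains is bounded by three negative squares, and the two inequalities defining $\mathcal S_{\rm PID-SC}$ say precisely that their coefficients have the right sign. This proves Theorem 1 in Methods.

### The exact range of hyperparameters

For $f=\frac\mu2\|X-X^\star\|^2$, the flow is linear and its Routh–Hurwitz condition is $k_i<k_p(a+\mu k_d)$. Theorem 2 in Methods shows that this condition gives (2) for every objective satisfying (5), convex or not. Theorem 3 shows that it cannot be weakened.

The larger range matters for the experiments of [5]. Figure 2a of that paper uses $\mu=0.1$ and $(k_p,k_i,k_d,a)=(1000/9,\,60,\,2.5,\,100/9)$. These values lie outside $\mathcal S_{\rm PID-SC}$, because $\mu k_d^2+ak_d<29<k_p$. They satisfy the hypothesis of Theorem 2.

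## Discussion

The proof of Theorem 1 consists of one differentiation and one completed square. The function $V$ is visibly positive definite, and the bound on its derivative is a quadratic form in the same variables, so exponential decay follows at once. The mean-value matrices and block-matrix tests of the approach in [7,8] are not needed, nor is Barbalat's lemma, which is used in [6]. Table 1 compares the statements.

**Table 1 | Convergence results for the flow (1) with positive hyperparameters**

| Result | Objective | Hyperparameters | Conclusion |
|---|---|---|---|
| Theorem 1 of [5] | $\mathcal S^2_{\mu,L}$ | $\mathcal S_{\rm PID-SC}$ | (2) |
| Theorem 3 of [6] | $C^2$, convex, $L$-smooth, bounded below | $k_p>ak_d+k_i/a$ | $\nabla f(X)\to0$ |
| Theorem 1 here | $C^2$, satisfies (4) | $\mathcal S_{\rm PID-SC}$ | (2), explicit $\eta$ |
| Theorem 2 here | $C^2$, satisfies (5) | $k_i<k_p(a+\mu k_d)$ | (2) |

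The underlying ideas are classical. Choosing coordinates whose derivatives do not contain the input is the normal-form construction of nonlinear control [10]. The function used for Theorem 2 has the Lur'e–Postnikov form, a quadratic plus a potential [11,12], and the combination $Y+\varepsilon Z$ in it appears in [6] with $\varepsilon=k_i/a$. The agreement between nonlinear and linear stability conditions is an instance of Aizerman's problem [11] and parallels [9]. For $n=1$, it may also be accessible through classical absolute-stability criteria.

Our description of the proof in [5] rests on the main text of that article, as its Supplementary Information was not available to us. The Lyapunov function there may be related to (7), since it leads to the same set, and we claim no priority for the function itself. We do not address optimal rates, the other theorems of [5], or the discretized algorithms.

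## Methods

### Global convergence for strongly convex optimization

The hyperparameter set of [5] is

$$\mathcal S_{\rm PID-SC}=\Big\{(k_p,k_i,k_d,a)\in(0,\infty)^4\;\Big|\;k_p>ak_d,\ \ \mu k_d^2+ak_d>k_p+\frac{k_i}{a}\Big\}. \tag{8}$$

**Theorem 1.** *Let $f\in\mathcal S^2_{\mu,L}(\mathbb R^n)$, or more generally let $f\in C^2(\mathbb R^n)$ satisfy (4). For every $(k_p,k_i,k_d,a)\in\mathcal S_{\rm PID-SC}$ there is $\eta>0$, depending only on $k_p,k_i,k_d,a,\mu$, such that every solution of (1) exists on $[t_0,\infty)$ and satisfies (2).*

The proof is in SI Section A. Two points are worth noting. (i) The statement contains Theorem 1 of [5] in full, including the independence of $\eta$ from $L$ and $n$. (ii) With $b$ and $m$ as above, one may take

$$\eta=\min\Big\{\frac a3,\ \frac{bk_i}{3b^2+2mk_d^2},\ \frac{a(a\mu k_d-m)}{3(a^2+m)}\Big\}. \tag{9}$$

### Global convergence under the Routh–Hurwitz condition

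Define

$$\mathcal S_{\rm RH}=\big\{(k_p,k_i,k_d,a)\in(0,\infty)^4\;\big|\;k_i<k_p(a+\mu k_d)\big\}. \tag{10}$$

This set contains $\mathcal S_{\rm PID-SC}$, since (8) gives $k_i<a\mu k_d^2<\mu k_pk_d$.

**Theorem 2.** *Let $f\in C^2(\mathbb R^n)$ satisfy (5), as every $\mu$-strongly convex $f\in C^2(\mathbb R^n)$ does. For every $(k_p,k_i,k_d,a)\in\mathcal S_{\rm RH}$ there is $\eta>0$, depending only on $k_p,k_i,k_d,a,\mu$, such that every solution of (1) exists on $[t_0,\infty)$ and satisfies (2).*

The proof is in SI Section B.

### Failure of convergence outside the Routh–Hurwitz set

**Theorem 3.** *Let $f(X)=\frac\mu2\|X-X^\star\|^2$, and let the hyperparameters be positive with $k_i\ge k_p(a+\mu k_d)$. Then the only solution of (1) that converges to $X^\star$ is $X\equiv X^\star$.*

The proof is in SI Section C. This objective belongs to $\mathcal S^2_{\mu,L}(\mathbb R^n)$ for every $L\ge\mu$. Hence $\mathcal S_{\rm RH}$ is exactly the set of positive hyperparameters for which (2) holds throughout that class.

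## Supplementary Information

### A. Proof of Theorem 1

With $b=k_p-ak_d$ and $m=(k_i+ab)/k_d$, the two inequalities in (8) read $b>0$ and $m<a\mu k_d$. In particular $m>0$. Differentiate

$$V=\|Y+bZ\|^2+m\|x+k_dZ\|^2+m\|x\|^2$$

using (6) and $\dot x=Y-k_dg$:

$$\begin{aligned}
\tfrac12\dot V&=-\langle Y+bZ,\,aY+k_iZ\rangle+m\langle x+k_dZ,\,Y\rangle+m\langle x,\,Y-k_dg\rangle\\
&=-a\|Y\|^2-bk_i\|Z\|^2+2m\langle x,Y\rangle-mk_d\langle g,x\rangle\\
&\le-a\Big\|Y-\frac ma x\Big\|^2-bk_i\|Z\|^2-\frac ma(a\mu k_d-m)\|x\|^2\;=:\;-Q .
\end{aligned}$$

The second line uses $mk_d=k_i+ab$, and the third uses (4).

Both $V$ and $Q$ are positive definite quadratic forms in $(x,Y,Z)$. Each is a sum of $n$ copies of a form on $\mathbb R^3$ determined by $k_p,k_i,k_d,a,\mu$. Thus $Q\ge\eta V$ for some $\eta>0$ depending only on these numbers, and

$$V(t)\le V(t_0)\,e^{-2\eta(t-t_0)}.$$

The solution is therefore bounded, hence global, and $\|x\|+\|Z\|=O(e^{-\eta t})$, which is (2). ∎

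*The value (9).* Write $Y+bZ=(Y-\frac max)+bZ+\frac max$. The Cauchy–Schwarz inequality gives

$$V\le3\Big\|Y-\frac max\Big\|^2+(3b^2+2mk_d^2)\|Z\|^2+\frac{3m(a^2+m)}{a^2}\|x\|^2 .$$

Comparing these coefficients with those of $Q$ gives (9).

### B. Proof of Theorem 2

**Constants.** Put

$$A=a+\mu k_d,\qquad \varepsilon=\frac{ak_i}{A^2},\qquad \kappa=k_p-\varepsilon,\qquad \gamma_0=\big(\sqrt{k_i}-\sqrt{a\varepsilon}\big)^2=k_i\Big(\frac{\mu k_d}{A}\Big)^2 .$$

Then $0<\gamma_0<k_i$, and (10) gives

$$\mu k_d\kappa-\gamma_0=\mu k_d\,(k_p-k_i/A)>0.$$

So $\kappa>0$, and we may fix $\gamma$ with

$$\gamma_0<\gamma<\min\{k_i,\ \mu k_d\kappa\}. \tag{B1}$$

Set $\alpha=\kappa+ak_d$ and $\beta=k_dk_i+\varepsilon\kappa$. All these constants, and $c_1,c_2,c_3>0$ below, depend only on $k_p,k_i,k_d,a,\mu$.

**Lyapunov function.** The vector $P=\dot X+k_dg+\varepsilon Z$ satisfies $\dot P=-(a\dot X+\kappa g+k_iZ)$ by (1). Define

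$$E=\tfrac12\|P\|^2+\alpha\,(f(X)-f^\star)+\tfrac\beta2\|Z\|^2+\gamma\langle x,Z\rangle .$$

In $\dot E$, the terms $\langle g,\dot X\rangle$ and $\langle g,Z\rangle$ cancel by the choice of $\alpha$ and $\beta$. This leaves

$$\dot E=-\Big[a\|\dot X\|^2+(k_i+a\varepsilon-\gamma)\langle\dot X,Z\rangle+\varepsilon k_i\|Z\|^2\Big]-\Big[k_d\kappa\|g\|^2-\gamma\langle g,x\rangle\Big].$$

**Dissipation.** By (B1),

$$0<k_i+a\varepsilon-\gamma<k_i+a\varepsilon-\gamma_0=2\sqrt{a\varepsilon k_i},$$

so the first bracket is positive definite in $(\dot X,Z)$. By (5), $\|x\|\le\|g\|/\mu$. The second bracket is therefore at least $(k_d\kappa-\gamma/\mu)\|g\|^2$, and this coefficient is positive by (B1). Hence

$$\dot E\le-c_1\big(\|\dot X\|^2+\|g\|^2+\|Z\|^2\big).$$

**Bounds on $E$.** Again by (B1), $\gamma^2<\mu\kappa\cdot k_dk_i<\mu\alpha\beta$. Since $f(X)-f^\star\ge\frac\mu2\|x\|^2$, this gives the left inequality in

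$$c_2\big(\|P\|^2+\|x\|^2+\|Z\|^2\big)\le E\le c_3\big(\|\dot X\|^2+\|g\|^2+\|Z\|^2\big).$$

The right inequality follows from $f(X)-f^\star\le\|g\|^2/(2\mu)$ and $\|x\|\le\|g\|/\mu$.

Thus $\dot E\le-2\eta E$ with $\eta=c_1/(2c_3)$. The lower bound on $E$ keeps $x$, $Z$ and $Y=P-\varepsilon Z$ bounded, so the solution is global. The same bound gives (2). ∎

### C. Proof of Theorem 3

Here $\dot Z=\mu x$. With $A=a+\mu k_d$, equation (1) becomes a linear equation for $Z$ with characteristic polynomial

$$q(s)=s^3+As^2+\mu k_ps+\mu k_i .$$

Since $q(-A)=\mu(k_i-Ak_p)\ge0$, there is a real root $-r\le-A$. The other two roots have sum $r-A\ge0$ and product $\mu k_i/r>0$. They are therefore nonzero and have nonnegative real parts.

Write $Z(t)=e^{-r(t-t_0)}v+w(t)$, where $v\in\mathbb R^n$ and $w$ solves the second-order equation with these two roots. The only solution of that equation which tends to zero is the zero solution. If $x(t)\to0$, then $\dot w(t)\to0$, and $\dot w$ solves the same equation, so $\dot w\equiv0$. As zero is not a root, $w\equiv0$. Finally, $Z(t_0)=0$ forces $v=0$. Hence $Z\equiv0$ and $X\equiv X^\star$. ∎
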